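# ON THE UNDECIDABILITY OF LINEAR MINIMAX PROBLEMS WITH ONE PARAMETER

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We shall study the minimax problems of Warga [14] for systems of the form

$$\dot x=(A_0+pA_1)x+Bu(t),\qquad 0\le t\le 1,\qquad |u_j(t)|\le 1. \tag{1.1}$$

The matrices are constant and rational, and $p$ is an unknown number in $[1,2]$. One control must serve for all $p$. The cost is the worst value of a linear function of the endpoint.

Warga obtained existence theorems and necessary conditions by exhausting the parameter set with finite subsets, and he left two questions open. One asks when a finite subset can replace the parameter set exactly. The other asks whether the necessary conditions survive when the parameter set is infinite and the target has lower dimension than the state. Vinter [13] showed that they can fail, which leaves the problem of recognizing when they hold.

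We shall prove that neither question has an algorithmic answer, even for one fixed system (1.1) with a single input, when only the initial data vary (Theorem 3.2). The system is a cascade of first-order units whose decay rates are fixed multiples of $p$. For this system it is also undecidable whether one linear inequality on the endpoint can be guaranteed for all $p$. When finitely many parameters do suffice, their number has no computable bound.

These statements follow from an exact description of what linear minimax problems can express. Consider the initial data from which a linear inequality on the endpoint can be guaranteed. The rational affine sections of such sets, taken within a cube, are precisely the convex sets defined by recursively enumerable lists of rational linear inequalities. One input suffices to produce each of them, and a finite set of parameters then suffices exactly for the data outside the prescribed set (Theorem 3.1). With several inputs there is a corresponding description of the minimizing controls. For one fixed system, their first components, restricted to the first half of the time interval, can form any nonempty weakly closed convex set of measurable functions bounded by 1 (Theorem 3.3).

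The situation is quite different for finitely many parameters, where (1.1) amounts to a single linear system. Some minimizing control is then piecewise constant [8], and reachability in bounded time is decidable if Schanuel's conjecture holds [3]. For a continuum of parameters, the literature on linear ensembles gives criteria for approximate reachability with unrestricted controls; see [5]. Undecidability is known for products of matrices [2], for discrete-time linear systems with nonconvex control sets [6], and for the stability of linear predictive control [9]. Those three results concern an unbounded horizon. Here the horizon is fixed and the optimization problem is convex.

Our method rests on the fact that units with rates $p$ and $p/q$ observe the same control on two time scales. An identity in $p$ can therefore impose a functional equation involving dilations of time. A single such equation forces the control to display all values of a polynomial at nonnegative integer points, as pulses accumulating at $t=1$. The bound on the control tests their signs, and the Davis–Putnam–Robinson–Matiyasevich theorem [11] does the rest. The passage from Diophantine equations to analysis through generating series goes back to Adler [1] and Denef and Lipshitz [4]. In Theorem 3.3 we also use the device of placing all closed convex sets over a strictly convex curve, for which see Grząślewicz [7].

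## 2. DEFINITIONS AND ASSUMPTIONS

Let $T=[0,1]$ and $P=[1,2]$, and let $\mathbb N=\{0,1,2,\dots\}$. A *system* consists of rational matrices $A_0,A_1,B$, of sizes $n\times n$, $n\times n$, $n\times m$, and a rational $n$-vector $\gamma$. It is a *cascade* if $m=1$, $A_0$ is strictly upper triangular, and $A_1$ is diagonal with nonpositive entries.

A *control* is a measurable function $u:T\to[-1,1]^m$. The controls form a compact convex set in the weak topology of $L^2$. A relaxed control acts in (1.1) only through its barycenter, so relaxed and original controls need not be distinguished. A scalar control is *bang-bang* if $|u|=1$ a.e.

Given a control and an initial point $b$ independent of $p$, let $x(t,p)$ solve (1.1), and put

$$Y(p)=\gamma\cdot x(1,p).$$

**Definition 2.1.** For a nonempty closed set $Q\subset P$, let

$$V_Q=\min_u\max_{p\in Q}Y(p),\qquad V=V_P .$$

A control attaining $V_Q$ is *$Q$-minimizing*, and a $P$-minimizing control is called *minimizing*. A finite set $Q$ is *determining* if some $Q$-minimizing control is minimizing.

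The minima exist by compactness. The problem satisfies Assumption 2.3 of [14] if we use $\gamma\cdot x$ as first coordinate and take a sufficiently large cube as target. Determining sets are the sets $P'$ asked for in [14, Section 3].

**Definition 2.2.** Let $B_0$ be a segment of initial points, $x^i$ a coordinate whose derivative in (1.1) vanishes identically, and $\gamma'\neq0$ a rational vector. The *target problem* is to minimize $x^i$, over controls and points of $B_0$, subject to

$$\gamma'\cdot x(1,p)=0\qquad(p\in P).$$

A solution satisfies the *multiplier rule* if there exist a number $\lambda\ge0$ and a finite signed measure $\nu$ on $P$, not both zero, such that the solution minimizes

$$\lambda x^i+\int_P\gamma'\cdot x(1,p)\,d\nu(p) \tag{2.2.1}$$

over all controls and all points of $B_0$.

This is the form taken here by conditions (3.1.3) of [14]. Indeed, the terminal support condition makes the adjoint vector at $t=1$ a combination of the $i$-th unit vector and $\gamma'$, and the two coefficients give $\lambda$ and $\nu$. The Weierstrass condition and the initial support condition then say that the affine functional (2.2.1) is minimized.

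**Definition 2.3.** Let $\mathcal V$ be the set of measurable functions $v:[0,\frac12]\to[-1,1]$, with the weak topology. The *trace* of a control is the restriction of its first component to $[0,\frac12]$.

A *form* is a rational affine function of $\theta\in[-1,1]^d$ and of finitely many moments $\int_0^{1/2}t^kv(t)\,dt$. A subset of $[-1,1]^d\times\mathcal V$ is *effective* if it is defined by the inequalities $L\ge0$, where $L$ ranges over a recursively enumerable set of forms. Effective subsets of $[-1,1]^d$ and of $\mathcal V$ are defined in the same way.

We shall use two classical theorems.

(2.4) For every recursively enumerable $S\subset\mathbb N^j$ there is an integer polynomial $G$ such that $a\in S$ if and only if $G(a,a')=0$ for some tuple $a'$ of nonnegative integers [11].

(2.5) If a compact subset of the complex plane has empty interior and connected complement, every continuous function on it is a uniform limit of polynomials in $z$ [12, Theorem 20.5].

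## 3. DETERMINING SETS. UNDECIDABILITY. SETS OF MINIMIZING CONTROLS

When the initial point is a function $b(\theta)$, we write $V(\theta)$ for the value.

**THEOREM 3.1.** *A set $\Gamma\subset[-1,1]^d$ is effective if and only if*

$$\Gamma=\{\theta\in[-1,1]^d\mid V(\theta)\le0\}$$

*for some system and some rational affine map $b(\theta)$. If $\Gamma$ is effective, the system can be chosen to be a cascade with the following properties for all $\theta\in[-1,1]^d$.*

(3.1.1) *There is exactly one minimizing control. For each nonempty finite $Q\subset P$ there is exactly one $Q$-minimizing control, and it is bang-bang with at most $n|Q|-1$ switchings.*

(3.1.2) *If $\theta\notin\Gamma$, then $V(\theta)>0$, and there is a determining set $Q$ with $V_Q=V(\theta)$.*

(3.1.3) *If $\theta\in\Gamma$, then $V(\theta)=0$, the minimizing control is not bang-bang, and no determining set exists. Moreover, $V_Q<0$ for every finite $Q$.*

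By (3.1.1), it makes no difference for these systems whether Definition 2.1 is read with "some" or with "every."

**THEOREM 3.2.** *Let $\Sigma\subset\mathbb N$ be recursively enumerable and not recursive. There exist one cascade, a computable sequence of rational initial points $b_k$, and a computable sequence of segments $B_{0,k}$ with rational endpoints, such that the following statements hold.*

(3.2.1) *For the initial point $b_k$, a determining set exists if and only if $k\in\Sigma$. A control with $Y\le0$ on $P$ exists if and only if $k\notin\Sigma$.*

(3.2.2) *For $k\in\Sigma$, the minimizing control from $b_k$ is bang-bang with finitely many switchings. No total recursive function of $k$ bounds the number of these switchings for all $k\in\Sigma$. The same is true of the least size of a determining set.*

(3.2.3) *For a fixed choice of $x^i$ and $\gamma'$, the target problem with segment $B_{0,k}$ has a unique solution. If $k\notin\Sigma$, its value is $-1$ and the multiplier rule holds. If $k\in\Sigma$, its value is $0$ and the rule fails. The solution and the value are unchanged if the target is replaced by the half-space $\gamma\cdot x\le0$.*

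**THEOREM 3.3.** *There exist one system, with several inputs, and initial points $b(\tau)=b^0+\tau b^1+\tau^2b^2$, with $b^0,b^1,b^2$ rational, that have the following property.*

(3.3.1) *For each nonempty closed convex $K\subset\mathcal V$ there is a $\tau\in[-1,1]$ for which the traces of the minimizing controls form exactly the set $K$. If $K$ is effective, $\tau$ can be taken rational.*

*Conversely:*

(3.3.2) *For any system and any initial point, the traces of the minimizing controls form a nonempty closed convex set. This set is effective if the initial point is rational.*

In particular, any prescribed $v\in\mathcal V$ is the trace of every minimizing control for a suitable initial point of one fixed linear system. The necessary conditions of [14] do hold in these examples. The mean of $Y$ over $P$ will vanish for every control, so Lebesgue measure serves as a multiplier, and the Weierstrass condition for that multiplier excludes nothing.

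Some limits of the results should be noted. With a free endpoint, $V$ can be computed to any prescribed accuracy (Lemma 8.1), and what is undecidable is whether $V\le0$. With a target, (3.2.3) shows that the value cannot in general be computed even with error less than $\frac12$. We do not estimate $n$, or the number of inputs in Theorem 3.3, and we assert nothing about typical data. We leave open whether undecidability persists when $A_1$ has rank one, or when the target is a single point.

## 4. FUNCTIONAL EQUATIONS AS MINIMAX PROBLEMS

We shall measure time backward, putting $s=1-t$ and $f_j(s)=u_j(1-s)$. On $L^\infty(0,1)$ we define

$$(Mf)(s)=sf(s),\qquad (If)(s)=\int_s^1f(r)\,dr,$$

and, for each positive integer $q$,

$$(D_qf)(s)=f(qs)\ \ (s\le1/q),\qquad (D_qf)(s)=0\ \ (s>1/q).$$

Thus $D_1$ is the identity and $D_qD_{q'}=D_{qq'}$. Let $\mathcal A$ be the algebra generated by these operators over the rationals. The transposes with respect to $\int_0^1\phi f\,ds$ are

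$$M^*\phi=s\phi,\qquad I^*\phi=\int_0^s\phi(r)\,dr,\qquad D_q^*\phi=q^{-1}\phi(s/q).$$

An *expression* is a function of the form

$$h=\sum_{j=1}^mS_jf_j+\sum_{i=0}^d\theta_iS_i'1\qquad(S_j,S_i'\in\mathcal A),$$

where $\theta_0=1$ and $1$ denotes the constant function.

A *kernel* is a function $\phi(s,p)=\alpha\cdot e^{s(A_0+pA_1)}\beta$, with rational vectors and matrices of any size. It is a *cascade kernel* if $A_0$ and $A_1$ can be chosen of the type required for a cascade.

**LEMMA 4.1.** *Kernels are closed under rational linear combinations, products, differentiation in $p$, and the operators $S^*$ with $S\in\mathcal A$. The same is true of cascade kernels.*

*Proof.* Write $A=A_0+pA_1$. Linear combinations are realized by direct sums. Products are realized by Kronecker sums $A\otimes\mathrm{Id}+\mathrm{Id}\otimes\tilde A$. The operator $D_q^*$ replaces $A$ by $A/q$ and multiplies by $1/q$. The upper right blocks of the exponentials of

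$$s\begin{pmatrix}0&\alpha^T\\0&A\end{pmatrix}\qquad\text{and}\qquad s\begin{pmatrix}A&A_1\\0&A\end{pmatrix}$$

are $\int_0^s\alpha^Te^{rA}dr$ and $\partial_pe^{sA}$, respectively. This treats $I^*$ and $\partial_p$. Finally, $M^*$ is multiplication by the kernel $s=I^*1$. Each construction preserves the cascade type. ∎

For $j\ge1$ let $\lambda_j=1+(j-1)\sqrt{-1}$, and put

$$\phi_j(s,p)=\operatorname{Re}\big[(1-e^{-\lambda_jps})^2\big],\qquad w(p)=(p-1)(2-p).$$

**LEMMA 4.2.** *Let $h_1,\dots,h_r$ be expressions. There exist a system with $m$ inputs and a rational vector $\gamma'$ such that, for every control and for the initial point $b(\theta)=(0,\dots,0,1,\theta_1,\dots,\theta_d)$,*

$$F(p):=\gamma'\cdot x(1,p)=\sum_{j=1}^r\int_0^1\phi_j(s,p)h_j(s)\,ds,\qquad Y(p)=\frac{d}{dp}\Big[\frac{w(p)}{p^2}F(p)\Big]. \tag{4.2.1}$$

*The last $d+1$ coordinates have zero derivative, and the system is a cascade if $m=r=1$. Furthermore, $\int_PY\,dp=0$, so that $\max_PY\ge0$, and the following statements are equivalent:*

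(a) $\max_PY=0$;

(b) $F=0$ *on* $P$;

(c) $h_1=\dots=h_r=0$ *a.e.*

*Proof.* Let $\lambda=\lambda_j$, $U=1-e^{-\lambda ps}$, and $\tilde U=\int_0^se^{-\lambda pr}dr=U/(\lambda p)$. The real and imaginary parts of $e^{-\lambda ps}$ are kernels, realized by $2\times2$ matrices. For $j=1$, the function $e^{-ps}$ is a cascade kernel. Since

$$w(p)p^{-2}U^2=-U^2+3\lambda U\tilde U-2\lambda^2\tilde U^2,$$

Lemma 4.1 shows that $\phi_j$ and $\chi_j=\partial_p(wp^{-2}\phi_j)$ are kernels. They are cascade kernels for $j=1$.

We transpose the operators occurring in the $h_j$. Each of the two functions prescribed in (4.2.1) then becomes a finite sum of terms

$$\int_0^1\phi(s,p)\,u_j(1-s)\,ds\qquad\text{and}\qquad\theta_i\int_0^1\phi(s,p)\,ds,$$

with kernels $\phi=\alpha\cdot e^{sA}\beta$. Such a term equals $\alpha\cdot\xi(1)$, where $\xi(0)=0$ and $\dot\xi=A\xi+\beta u_j$ or $\dot\xi=A\xi+\beta\theta_i$. We take the direct sum of these blocks and append $\theta_0,\dots,\theta_d$ as constant coordinates. This gives the required system.

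Since $w(1)=w(2)=0$, the integral of $Y$ vanishes. Hence (a) holds exactly when $Y=0$ on $P$, and this is equivalent to (b). Clearly (c) implies (b).

Assume (b). The function $F$ is entire, and

$$(1-e^{-z})^2=\sum_{k\ge2}(-1)^k(2^k-2)\frac{z^k}{k!}. \tag{4.2.2}$$

Therefore $\sum_j\operatorname{Re}(\lambda_j^k)\int_0^1s^kh_j\,ds=0$ for all $k\ge2$. Let $\mu$ be the sum of the images of the measures $h_j\,ds$ under the maps $s\mapsto\lambda_js$ and $s\mapsto\bar\lambda_js$. Then $z^2\mu$ annihilates all polynomials. It is carried by a finite union of segments issuing from $0$, so it vanishes by (2.5). Segments belonging to different $j$ meet only at $0$. Hence every $h_j$ vanishes a.e. ∎

## 5. TRAINS OF PULSES

Fix finitely many distinct primes $\pi_i$. For a tuple $a=(a_i)$ of nonnegative integers, write $N(a)=\prod_i\pi_i^{a_i}$. Given a real polynomial $c(a)$, put $c_N=c(a)$ if $N=N(a)$, and put $c_N=0$ for all other positive integers $N$. For $y\ge1$ and $0<s\le1$, define

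$$\Psi_c(y)=\sum_{1\le N\le y}c_N\Big(\frac yN\Big)^4e^{N^2-y^2},\qquad \Phi_c(s)=s\,\Psi_c(1/s).$$

The function $\Psi_c$ is right-continuous. For an integer $l\ge\deg c$, let

$$H=M^3+2I,\qquad \Delta=\prod_i\big(D_1-\pi_i^{-4}D_{\pi_i}\big)^{l+1}.$$

Both operators belong to $\mathcal A$.

**LEMMA 5.1.** (5.1.1) *The function $\Phi_c$ is bounded. There is a constant $C_1$ such that, for $N\le y<N+1$,*

$$\Big|\Psi_c(y)-c_N(y/N)^4e^{N^2-y^2}\Big|\le C_1/y .$$

(5.1.2) *The function $\Phi_c$ is the only bounded solution of an equation*

$$\Delta Hf=\sum_N\beta_N(c)\,D_N1 .$$

*Here the sum is finite, and the $\beta_N(c)$ are rational linear functions of the coefficients of $c$.*

(5.1.3) *The operator $(\Delta H)^*$ is injective on entire functions of $s$.*

*Proof.* Since $a_i\le\log_2N(a)$, we have $|c_N|\le CN$ for some $C$. A term of $\Psi_c(y)$ with index at most $y-1$ is bounded by $Cy^4e^{1-2y}$, and there are at most $y$ such terms. The remaining term is bounded by $16Cy$. This proves (5.1.1).

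We have $\Phi_c=\sum_Nc_Ng_N$, where $g_N(s)=N^{-4}s^{-3}e^{N^2-s^{-2}}$ for $s\le1/N$ and $g_N(s)=0$ otherwise. For $s\le1/N$, direct integration gives

$$2Ig_N=N^{-4}\big(1-e^{N^2-s^{-2}}\big).$$

Hence $Hg_N=N^{-4}D_N1$, and

$$H\Phi_c=\sum_ac(a)\prod_i\big(\pi_i^{-4}D_{\pi_i}\big)^{a_i}\,1 .$$

The product of the power series $\sum_ac(a)X^a$ with $\prod_i(1-X_i)^{l+1}$ is a polynomial, because differences of order $l+1$ in any variable annihilate $c$. We substitute the commuting operators $X_i=\pi_i^{-4}D_{\pi_i}$, whose norms are less than 1, and obtain the equation in (5.1.2).

The operator $\Delta$ is invertible by the Neumann series. If $Hf=0$, then $g=If$ satisfies $s^3g'=2g$ and $g(1)=0$, so $g=0$ and $f=0$. This proves uniqueness.

Finally, $\Delta^*$ multiplies $s^j$ by the nonzero number $\prod_i(1-\pi_i^{-j-5})^{l+1}$, and

$$H^*s^j=\frac{2s^{j+1}}{j+1}+s^{j+3}.$$

Thus $H^*\Delta^*$ cannot annihilate the lowest term of a nonzero power series. ∎

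## 6. ONE INPUT. FINITE SETS OF PARAMETERS

**LEMMA 6.1.** *Let $\Gamma\subset[-1,1]^d$ be effective. There is an expression $h$ in one unknown $f$, of the form*

$$h=\Delta Hf+\sum_{i=0}^d\theta_iS_i'1,$$

*with the following property. For $\theta\in[-1,1]^d$, the equation $h=0$ has a solution with $|f|\le1$ if and only if $\theta\in\Gamma$. This solution is unique and is not bang-bang.*

*Proof.* Clearing denominators, we describe $\Gamma$ by inequalities $\sum_{i=0}^d\ell_i\theta_i\ge0$, with $\ell$ in a recursively enumerable set $\mathcal L$ of integer vectors. We include the inequality $1\ge0$.

By (2.4), there is an integer polynomial $G(a)$, where $a=(a',a'',a''')$, such that $a'-a''\in\mathcal L$ if and only if $G(a)=0$ for some $a'''$. We adjoin to $a'''$ one further variable on which $G$ does not depend. Put

$$c(a;\theta)=\sum_{i=0}^d(a_i'-a_i'')\theta_i+G(a)^2\Big(1+\sum_{i=0}^d(a_i'+a_i'')\Big).$$

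If $G(a)\ne0$, then $c(a;\theta)\ge1$ throughout the cube. Hence $\theta\in\Gamma$ if and only if $c(a;\theta)\ge0$ for all $a$. Also, $c(a;\theta)>0$ for some $a$.

Let $\Phi_\theta$ and $\Psi_\theta$ correspond to $c(\cdot\,;\theta)$. If $\theta\in\Gamma$, then $\Phi_\theta\ge0$, and $\Phi_\theta>0$ for small $s$. If $\theta\notin\Gamma$, choose $a$ with $c(a;\theta)<0$, and let the adjoined variable tend to infinity. By (5.1.1), $\Psi_\theta(N(a))$ tends to this negative number. Right-continuity then shows that $\Phi_\theta<0$ on some interval.

Since $\Phi_\theta$ is affine in $\theta$, there is a rational $\varepsilon>0$ such that $\varepsilon|\Phi_\theta|\le1$ for all $\theta$ in the cube. Let

$$h=\Delta H(f+1)-\varepsilon\sum_N\beta_N\big(c(\cdot\,;\theta)\big)D_N1 .$$

By (5.1.2), the only bounded solution of $h=0$ is $f=-1+\varepsilon\Phi_\theta$. It satisfies $|f|\le1$ exactly when $\theta\in\Gamma$. In that case its values lie in $(-1,0]$ for small $s$. ∎

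**LEMMA 6.2.** *Consider the cascade obtained from this expression by Lemma 4.2. For every $\theta$ and every nonempty finite $Q\subset P$, there is exactly one $Q$-minimizing control. It is bang-bang with at most $n|Q|-1$ switchings.*

*Proof.* The vectors $(Y(p))_{p\in Q}$ produced by all controls form a compact convex set. By the minimax theorem, there are weights $\omega_p\ge0$ with sum 1 such that

$$V_Q=\min_u\sum_{p\in Q}\omega_pY(p).$$

Every $Q$-minimizing control minimizes this sum. The sum differs by a constant from $\int_0^1\sigma f\,ds$, where

$$\sigma(s)=\sum_{p\in Q}\omega_p\,\gamma\cdot e^{s(A_0+pA_1)}B=(\Delta H)^*\sum_{p\in Q}\omega_p\,\partial_p\big[wp^{-2}(1-e^{-ps})^2\big].$$

Suppose that $\sigma$ vanishes identically. By (5.1.3) and (4.2.2), we then have $\sum_{p\in Q}\omega_p(wg)'(p)=0$ for $g=1,p,p^2,\dots$, and hence for every polynomial $g$. But $w$ has only simple zeros, so Hermite interpolation provides a polynomial $g$ with $(wg)'=1$ on $Q$. This is a contradiction.

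Thus $\sigma$ is a nonzero solution of a linear differential equation of order $n|Q|$ with constant coefficients and real characteristic roots. By Rolle's theorem it has at most $n|Q|-1$ real zeros. Every $Q$-minimizing control satisfies $f=-\operatorname{sgn}\sigma$ a.e. ∎

## 7. SEVERAL INPUTS. INFINITE LINEAR PROGRAMS

**LEMMA 7.1.** *Let $\Gamma\subset[-1,1]^d\times\mathcal V$ be effective. There are finitely many expressions with the following property. For $\theta\in[-1,1]^d$, the traces of the controls on which all these expressions vanish are exactly the $v$ with $(\theta,v)\in\Gamma$.*

*Proof.* By a *condition* we shall mean an equation $h=0$ or an inequality $h\ge0$, required a.e., where $h$ is an expression in $f_1$ and in further bounded unknowns. Throughout, $|f_1|\le1$, and $v(t)=f_1(1-t)$ for $t\le\frac12$. It suffices to find finitely many conditions such that

(i) every solution has $(\theta,v)\in\Gamma$;

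(ii) every $(\theta,v)\in\Gamma$ arises from a solution whose unknowns are bounded by a constant independent of $(\theta,v)$.

Indeed, each further unknown may then be taken to be a large integer multiple of a new control component. An inequality $h\ge0$ may be replaced by $h=C'(1+f)$, where $f$ is another new component and $C'$ is a large integer.

*Step 1. Sampling the trace.* We introduce unknowns $g$ and $Z$ and the conditions

$$|g-f_1|\le2D_21,\qquad |g-D_2g|\le1-D_21,\qquad MZ=Ig-D_2Ig .$$

The first two say that $g=f_1$ on $(\frac12,1]$ and $g(s)=g(2s)$ on $(0,\frac12]$. The third determines $Z$, and $|Z|\le1$. For $y\ge2$ we obtain

$$z(y):=Z(1/y)=y\int_{1/y}^{2/y}g(r)\,dr,\qquad z(2y)=z(y),\qquad |z'(y)|\le4/y .$$

Put $z_k=z(2\cdot45^k)$ for $k\in\mathbb N$. Each $z_k$ is the integral of $v$ against a rational step function that can be computed from $k$.

These step functions span a dense subspace of $L^1(0,\frac12)$. To see this, suppose that a bounded function $v$ makes all $z_k$ vanish. Since $\log45/\log2$ is irrational, continuity and periodicity give $z=0$. Differentiating $\int_s^{2s}g=0$, we find that $g(s)=2g(2s)-g(s)=0$ a.e. on $(0,\frac12]$. Hence $v=0$.

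Given a form $L$ and an integer $j$, we can therefore find, by search, a rational affine function $L^{(j)}$ of $\theta$ and finitely many $z_k$ with $|L-L^{(j)}|\le2^{-j}$ on $[-1,1]^d\times\mathcal V$. The inequality $L\ge0$ is equivalent to the family of inequalities $L^{(j)}+2^{-j}\ge0$.

It follows that $\Gamma$ is defined by inequalities $L\ge0$, with $L$ in a recursively enumerable set $\mathcal L$ of rational linear combinations of the symbols $\theta_0,\dots,\theta_d,z_0,z_1,\dots$. After scaling, the absolute values of the coefficients of each $L$ have sum at most 1.

*Step 2. A program on a lattice.* Enumerate all combinations with this normalization as $L_0,L_1,\dots$, computably and without repetition, so that $L_{2k}=z_k$. Let $i_j$ be the index of $\theta_j$, for $0\le j\le d$. Consider the following requirements on numbers $\zeta_i\in[-1,1]$:

$$\begin{aligned}&\zeta_{2k}=z_k,\qquad \zeta_{i_j}=\theta_j,\\ &\zeta_i+\zeta_j=\zeta_k\quad\text{if } L_i+L_j=L_k,\\ &\zeta_i\ge0\quad\text{if } L_i\in\mathcal L .\end{aligned} \tag{7.1.1}$$

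The equations hold exactly when each $\zeta_i$ is the value of $L_i$. For additivity determines $\zeta$ first on the rational multiples of a single symbol, and then on their sums, and all intermediate combinations obey the normalization. Thus (7.1.1) is solvable if and only if $(\theta,v)\in\Gamma$.

By (2.4), there are an integer $\kappa\ge3$ and integer polynomials $G_+$ and $G_0$ on $\mathbb N^\kappa$ with the following properties. The zeros of $G_+$ project onto $\{(a_1,a_2,a_3)\mid L_{a_1}+L_{a_2}=L_{a_3}\}$, and the zeros of $G_0$ project onto $\{a_1\mid L_{a_1}\in\mathcal L\}$.

Let $\pi_1=3,\pi_2=5,\dots,\pi_\kappa$ be the first $\kappa$ odd primes, let $N(a)$ be formed with these primes, and let $\delta_i$ be the $i$-th unit vector. We impose the following rules on three arrays $W_1,W_2,W_3:\mathbb N^\kappa\to[-1,1]$:

$$\begin{array}{ll}
W_r(a+\delta_i)=W_r(a)&\text{for all }a\text{ and all }i\ne r,\\
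W_1(a)=W_r(a)&\text{if }a_1=a_r\quad(r=2,3),\\
W_1(a)=\theta_j&\text{if }a_1=i_j\quad(0\le j\le d),\\
W_1(a)=z(2N(a))&\text{if }a_1=2a_2\text{ and }a_3=\dots=a_\kappa=0,\\
W_1(a)+W_2(a)=W_3(a)&\text{if }G_+(a)=0,\\
W_1(a)\ge0&\text{if }G_0(a)=0.
\end{array} \tag{7.1.2}$$

The first two lines say that $W_r(a)=\zeta_{a_r}$ for a single sequence $\zeta$. The remaining lines then restate (7.1.1).

We count each equation as two inequalities. Then (7.1.2) consists of finitely many rules of the type

$$E(a)\ge0\quad\text{whenever}\quad G(a)=0 .$$

Here $G$ is an integer polynomial, possibly zero, and $E$ is a signed sum of at most three terms, each bounded by 1.

*Step 3. The conditions.* We introduce unknowns $X_1,X_2,X_3$ with $|X_r|\le1$, and unknowns $X_{r,i}$ with

$$|X_r-D_{\pi_i}X_{r,i}|\le1-D_{\pi_i}1 .$$

This says that $X_{r,i}(s)=X_r(s/\pi_i)$ a.e. Write $\hat X_r(y)=X_r(1/y)$. For each rule $(E,G)$, form $\hat E(y)$ from $E(a)$ by the replacements

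$$W_r(a)\to\hat X_r(y),\qquad W_r(a+\delta_i)\to X_{r,i}(1/y)=\hat X_r(\pi_iy),\qquad z(2N(a))\to Z(1/y).$$

Apply Section 5 to the primes $2,\pi_1,\dots,\pi_\kappa$ and the polynomial $c=1-G^2$, which does not depend on the exponent of 2. Thus $c_N=1$ if $N=2^kN(a)$ with $G(a)=0$, and $c_N\le0$ otherwise. With a large integer $C$, to be chosen below, we require

$$\hat E(y)+3\big(1-\Psi_c(y)\big)+C/y\ge0\qquad\text{for a.e. }y\ge1. \tag{7.1.3}$$

After multiplication by $s=1/y$ this is a condition in our sense, since $\Phi_c$ can be introduced as an unknown governed by (5.1.2).

*Step 4. Proof of* (ii). Let $(\theta,v)\in\Gamma$, and let the $W_r$ satisfy (7.1.2). Put $\hat X_r(y)=W_r(a)$ if the integer part $N$ of $y$ equals $2^kN(a)$ for some $k$ and $a$. Put $\hat X_r(y)=0$ otherwise. Then $|\hat E|\le3$, so (7.1.3) holds for $y<2$ once $C$ is large.

For $y\ge2$, the factor $\rho=(y/N)^4e^{N^2-y^2}$ lies in $(0,1]$, because $y^4e^{-y^2}$ decreases there. By (5.1.1), $\Psi_c(y)\le c_N\rho+C_1/y$. There are three cases.

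- If $c_N\le0$, then $\Psi_c(y)\le C_1/y$.
- If $c_N=1$ and $y-N\ge1/\pi_\kappa$, then $\rho\le16e^{-2N/\pi_\kappa}$. Hence $\Psi_c(y)\le C_2/y$ for a constant $C_2$.
- If $c_N=1$ and $y-N<1/\pi_\kappa$, write $N=2^kN(a)$ with $G(a)=0$. The integer part of $\pi_iy$ is $\pi_iN$. Also, $z(N)=z(2N(a))$ and $|z(y)-z(N)|\le8/y$. Hence $\hat E(y)\ge E(a)-8/y\ge-8/y$, while $\Psi_c(y)\le1+C_1/y$.

In each case (7.1.3) holds for a sufficiently large $C$ independent of $(\theta,v)$. All unknowns are uniformly bounded, and (ii) follows.

*Step 5. Proof of* (i). Take any solution, and fix $k\ge1$. For almost every $\eta>0$, all the relations above hold at each of the countably many points

$$y=(1+\eta)2^kN(a)\qquad(a\in\mathbb N^\kappa).$$

We choose such an $\eta=\eta_k$ so small that, whenever $a_1+\dots+a_\kappa\le k$, the values of $z$ and of each $\Psi_c$ at this point differ by at most $1/k$ from their values at $2^kN(a)$. This is possible by right-continuity. Put

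$$W_r^{k}(a)=\hat X_r\big((1+\eta_k)2^kN(a)\big).$$

Along a subsequence, these arrays converge pointwise to arrays $W_r$ with values in $[-1,1]$.

If $G(a)=0$, then $\Psi_c(2^kN(a))\to1$ by (5.1.1). Moreover, $z(2^kN(a))=z(2N(a))$. Passing to the limit in (7.1.3), we obtain $E(a)\ge0$. Thus the $W_r$ satisfy (7.1.2), and $(\theta,v)\in\Gamma$. ∎

## 8. PROOFS OF THE THEOREMS

Write $J=\max_PY$. We call a family of real numbers *computable* if one algorithm approximates each member, given its data, to any prescribed accuracy. A strict inequality between such numbers, when true, can be verified in finite time.

**LEMMA 8.1.** *Fix a system and a rational affine map $b(\theta)$. The following families are computable:*

(a) *$V(\theta)$, for rational $\theta$;*

(b) *the minimum of $\max(L,J)$ over all $\theta\in[-1,1]^d$ and all controls, for a form $L$;*

(c) *the minimum of $\max(L,J-V(\theta))$ over all controls, for rational $\theta$ and a form $L$;*

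(d) *when $m=1$, the minimum of $J$ over bang-bang controls with at most $r$ switchings, for rational $\theta$ and $r\in\mathbb N$.*

*Here forms are evaluated on the trace of the control.*

*Proof.* The matrix $e^{s(A_0+pA_1)}$ can be approximated to any accuracy, and it has a computable bound and Lipschitz constant on $[0,1]\times P$. Replace $u$ by its mean values on consecutive intervals of length $1/(2k)$. Round these means, and in case (b) also $\theta$, to multiples of $1/k$, and restrict $p$ to a grid of mesh $1/k$. This changes $J$ and $L$ by at most $C/k$, with a computable $C$, and it leaves a finite problem. In case (d) we round the switching times instead. ∎

*Proof of Theorem* 3.1. Suppose that $\Gamma=\{\theta\in[-1,1]^d\mid V(\theta)\le0\}$. This set is compact and convex. By compactness, a form $L(\theta)$ is positive on $\Gamma$ if and only if the number in Lemma 8.1(b) is positive. The forms with this property are therefore recursively enumerable. By strict separation they define $\Gamma$, so $\Gamma$ is effective.

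Conversely, let $\Gamma$ be effective, and take the cascade of Lemma 6.2. By Lemmas 4.2 and 6.1, $V(\theta)\ge0$, with equality exactly when $\theta\in\Gamma$. The assertions about finite sets in (3.1.1) are those of Lemma 6.2.

If $\theta\in\Gamma$, the minimizing control is the unique solution of $h=0$, and it is not bang-bang. By Lemma 6.2, it is not $Q$-minimizing for any finite $Q$. Since it gives $Y=0$ on $P$, we have $V_Q<0$. This proves (3.1.3).

Now let $\theta\notin\Gamma$, and let $u$ be minimizing. Its function $Y$ is analytic, has mean zero, and has maximum $V>0$. Hence

$$Q=\{p\in P\mid Y(p)=V\}$$

is finite. Suppose that some control $\tilde u$ gives values less than $V$ on $Q$. It then does so on a neighborhood of $Q$ in $P$, and outside this neighborhood $Y$ is bounded away from $V$. For small $\eta>0$, the control $(1-\eta)u+\eta\tilde u$ would therefore have $J<V$, which is impossible.

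Thus $V_Q=V$. Every minimizing control is consequently $Q$-minimizing, and so it is unique. This proves (3.1.2) and completes (3.1.1). ∎

*Proof of Theorem* 3.2. Let $\Gamma\subset[-1,1]^3$ be the effective set defined by

$$\theta_1+4^{j+1}\big(\theta_3-2^{1-j}\theta_2+4^{-j}\big)\ge0\qquad(j\in\Sigma).$$

At $(\theta_2,\theta_3)=(2^{-k},4^{-k})$ the second term equals $4^{j+1}(2^{-k}-2^{-j})^2$. This is $0$ for $j=k$, and it is at least 1 otherwise. The corresponding section of $\Gamma$ is therefore $[0,1]$ if $k\in\Sigma$, and $[-1,1]$ if $k\notin\Sigma$.

Take the cascade just constructed for $\Gamma$, and put

$$b_k=b(-1,2^{-k},4^{-k}),\qquad B_{0,k}=\{b(\theta_1,2^{-k},4^{-k})\mid|\theta_1|\le1\}.$$

Statement (3.2.1) and the first sentence of (3.2.2) follow from Theorem 3.1.

Suppose that a total recursive function $r(k)$ bounds the number of switchings for $k\in\Sigma$. Let $V_k$ be the value from $b_k$, and let $V_k'$ be the minimum of $J$ over bang-bang controls with at most $r(k)$ switchings. This minimum is attained. If $k\in\Sigma$, then $V_k'=V_k$. If $k\notin\Sigma$, then $V_k'>V_k$, by (3.1.1) and (3.1.3). By Lemma 8.1, the complement of $\Sigma$ is recursively enumerable, contrary to the choice of $\Sigma$. A recursive bound for the least size of a determining set would give such a function $r(k)$, by (3.1.1). This proves (3.2.2).

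For the target problem, let $x^i$ be the constant coordinate $\theta_1$, and let $\gamma'$ be as in Lemma 4.2. By Lemmas 4.2 and 6.1, for either target an admissible control exists exactly when $\theta\in\Gamma$, and it is then unique. This gives the asserted uniqueness and values. If $k\notin\Sigma$, the multiplier rule holds with $\lambda=1$ and $\nu=0$.

Suppose, conversely, that the rule holds. The control enters (2.2.1) through $\int_0^1\sigma f\,ds$, where

$$\sigma=(\Delta H)^*\int_P(1-e^{-ps})^2\,d\nu(p)$$

is entire. Since the control is not bang-bang, $\sigma$ vanishes identically. By (5.1.3) and (4.2.2), we have $\int_Pp^j\,d\nu=0$ for all $j\ge2$, and hence $\nu=0$. Then $\lambda>0$, and minimization over $B_{0,k}$ gives $\theta_1=-1$. Thus $k\notin\Sigma$. ∎

*Proof of Theorem* 3.3. Let $\Lambda_0,\Lambda_1,\dots$ be a computable enumeration of the forms in $v$ whose coefficients have absolute values summing to at most 1. Then $|\Lambda_i|\le1$ on $\mathcal V$. For $S\subset\mathbb N$, put

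$$K_S=\{v\in\mathcal V\mid\Lambda_i(v)\ge0\text{ for all }i\in S\}.$$

By separation and the density of polynomials in $L^2$, every closed convex $K\subset\mathcal V$ equals $K_S$, where $S$ is the set of $i$ such that $\Lambda_i>0$ on $K$. The effective sets are the sets $K_{S_k}$, where $S_0,S_1,\dots$ is a standard enumeration of the recursively enumerable sets.

We first prove (3.3.2). The traces of the minimizing controls form a nonempty compact convex set $K$. For a rational initial point, $\Lambda_i>0$ on $K$ if and only if the number in Lemma 8.1(c), with $L=\Lambda_i$, is positive. Hence $K$ is effective.

To prove (3.3.1), put

$$\tau(S)=\sum_{i\in S}2\cdot3^{-i-1},\qquad \tau_k=-2^{-k},\qquad q_r(\theta)=\theta_2-2r\theta_1+r^2 .$$

Note that $q_r(\tau,\tau^2)=(\tau-r)^2$. Let $\Gamma\subset[-1,1]^2\times\mathcal V$ be the effective set defined by

$$\Lambda_i(v)+9^{i+1}q_{\tau(S')}(\theta)\ge0\qquad(S'\subset\mathbb N\text{ finite},\ i\in S'), \tag{8.2}$$

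$$\Lambda_i(v)+4^{k+1}q_{\tau_k}(\theta)\ge0\qquad(k\in\mathbb N,\ i\in S_k). \tag{8.3}$$

Consider first $\theta=(\tau,\tau^2)$ with $\tau=\tau(S)$. Since $\tau\ge0$, the inequalities (8.3) hold for every $v$. If $i\in S'$ and $i\notin S$, then $|\tau(S)-\tau(S')|\ge3^{-i-1}$, so (8.2) also holds for every $v$. If $i\in S$, the inequalities (8.2) with this $i$ follow from $\Lambda_i(v)\ge0$. They also imply it, as we see by letting $S'$ increase to $S$. The section of $\Gamma$ over $\theta$ is therefore $K_S$.

Next let $\tau=\tau_k$. The inequalities (8.2) hold for every $v$, since $\tau<0$ and $\tau(S')\ge3^{-i-1}$ when $i\in S'$. The inequalities (8.3) with an index $k'\neq k$ hold for every $v$, since $|\tau_k-\tau_{k'}|\ge2^{-k'-1}$. The section is therefore $K_{S_k}$.

Apply Lemmas 7.1 and 4.2 to $\Gamma$, and use the initial points $(0,\dots,0,1,\tau,\tau^2)$. Whenever the section of $\Gamma$ is nonempty, we have $V=0$, and the minimizing controls are exactly those on which all the expressions vanish. Their traces form that section. This proves (3.3.1). ∎
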